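# Sharp Bounds on $L_p$ Errors in Density Ratio Estimation and Their Dependence on the Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratio estimation (DRE) recovers $r=dQ/dP$ from $R$ samples of $P$ and $S$ samples of $Q$. Kitazawa (2025) stated upper and lower bounds on its $L_p$ error, the latter growing exponentially with the Kullback–Leibler (KL) divergence. Those bounds do not match, and they are derived for functions that nearly interpolate the unknown ratio. We prove matching bounds for estimators computed from the samples. They hold for every $1\le p<\infty$, every dimension, all sample sizes and every Hölder smoothness of $\log r$. They lose no logarithmic factor and require no regularity of $P$ or $Q$ individually. The upper bound is attained by minimizing a locally weighted $f$-divergence loss, and the minimizer is the same for every $f$. We deduce the minimax error over Rényi balls of every order $\alpha\ge1$, including its dependence on the radius. This identifies the exact moment of $r$ needed for the optimal rate. It also shows that a large divergence has an exponential cost even for $p=1$, where the cost falls only on the sample from $P$.

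## 1 Introduction

Density ratio estimation (DRE) asks for the function $r=dQ/dP$, given independent samples from two distributions $P$ and $Q$. The ratio supplies the weights used under covariate shift (Shimodaira, 2000) and determines the optimal discriminator of an $f$-GAN (Nowozin et al., 2016). It is commonly fitted with a loss obtained from the variational form of an $f$-divergence (Nguyen et al., 2010). Such methods deteriorate when $P$ and $Q$ are far apart (Rhodes et al., 2020).

Kitazawa (2025) set out to quantify this effect. Suppose that $\log r$ is $L$-Lipschitz on a compact set $\Omega\subset\mathbb R^d$ with $d\ge3$, and that a $K$-Lipschitz estimator is trained on $N$ samples. The main theorem of that paper states that, for large $N$,

$$
\frac{L^{-1}e^{(1-1/p)\mathrm{KL}-1}-K\operatorname{diam}\Omega}{N^{1/d}}\ \lesssim\ L_p\text{ error}\ \lesssim\ \frac{\operatorname{diam}\Omega\,\big(L\|r\|_{L_{2p}(P)}+K\big)}{N^{1/d}}. \tag{1}
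$$

The upper bound requires $p\le d/2$. The lower bound requires $p\le d$ and a bi-Lipschitz condition.

Three questions remain. First, (1) is derived for functions that agree, or nearly agree, with $r$ at the sample points, so it does not tell us what can be achieved from data (Appendix B.1). Second, its two sides involve different functionals of $r$, so the dependence on the divergence is undetermined. Third, it does not distinguish the roles of the two samples.

We answer these questions up to constant factors. Our contributions are as follows.

1. We give an explicit quantity $\Psi(P,Q)$ that bounds the $L_p$ error of an $f$-divergence estimator. No estimator improves on it among the pairs that agree with $(P,Q)$ on a grid (Theorem 3.3).
2. In the Lipschitz case with $p<d+2$, the rate is $N^{-1/(d+2)}$. The moment of order $2p$ in (1) is replaced by the optimal order $p(d+2)/(d+2-p)$, which is smaller throughout the range of (1). The coefficient of KL in the lower bound rises from $1-1/p$ to the optimal value $1-1/p+1/(d+2)$ (Corollary 3.4).
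3. We find the minimax error under a Rényi constraint of any order $\alpha\ge1$. For small $\alpha$, the two sample sizes enter with different exponents (Theorem 3.5).

**Related Work.** Kpotufe (2017) and Lin et al. (2023) obtained DRE rates for smoothness at most one. The latter include a minimax $L_1$ bound of order $N^{-1/(d+2)}$. The closest recent result is that of Holzmann and Meister (2026). They attain the optimal $L_2$ rate $N^{-\beta/(2\beta+d)}$, without logarithms, for every Hölder smoothness $\beta$ of $r$. They assume bounded densities, a bounded ratio and a local lower bound on the mass of $P$, and their constants depend on these bounds. Xu et al. (2025) reach the same rate up to logarithms for sub-exponential ratios. Liu et al. (2026) and Wang et al. (2026) give upper bounds for truncated estimators under moment conditions.

Sample requirements of order $e^{\mathrm{KL}}$ are known for importance sampling (Chatterjee and Diaconis, 2018) and for certifying a large divergence (McAllester and Stratos, 2020). To our knowledge, matching bounds in the divergence or in the moment order were not known for the $L_p$ error in Hölder-smooth DRE. Like Kitazawa (2025), we place the smoothness on $\log r$. This allows heavy-tailed ratios but excludes zeros of $r$, which several of the works above permit.

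## 2 Preliminaries: Notation, Setup, and $f$-Divergence Loss Functions

### 2.1 Notation, Preliminary Concepts, and Setup

**Notation.** We write $\|x\|$ for the maximum norm on $\mathbb R^d$, $\|g\|_p$ for the $L_p(P)$ norm of a function, and $|w|_1,|w|_2$ for the $\ell_1$ and $\ell_2$ norms of a weight vector. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,\beta,p$ and, where it appears, $\alpha$.

For $\beta>0$, let $\ell=\lceil\beta\rceil-1$. For $g\in C^\ell(\mathbb R^d)$, put

$$
[g]=\sum_{1\le|a|\le\ell}\sup|\partial^ag|+\sum_{|a|=\ell}\sup_{x\ne y}\frac{|\partial^ag(x)-\partial^ag(y)|}{\|x-y\|^{\beta-\ell}}.
$$

Then $|g(x)-g(y)|\le[g]\,\|x-y\|^{\beta\wedge1}$. For $1\le p<\infty$, define

$$
\gamma=\frac{\beta}{2\beta+d},\qquad \theta=\min\Big\{\gamma,\frac1p\Big\},\qquad \frac1{p^*}=\frac1p-\theta .
$$

Thus $p^*=\infty$ when $p\ge2+d/\beta$.

**Preliminary Concepts.** The Rényi divergence of order $\alpha\in(1,\infty)$ is $D_\alpha=(\alpha-1)^{-1}\log E_Q[r^{\alpha-1}]$, so that $\|r\|_\alpha=e^{(1-1/\alpha)D_\alpha}$. The endpoint cases are $D_1=\mathrm{KL}=E_Q[\log r]$ and $D_\infty=\log\|r\|_\infty$. The map $\alpha\mapsto D_\alpha$ is nondecreasing.

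**Setup.** Let $P$ and $Q$ be Borel probability measures on $\mathbb R^d$ with $r=dQ/dP$. We observe independent samples $X_P^1,\dots,X_P^R\sim P$ and $X_Q^1,\dots,X_Q^S\sim Q$, and put $N=\min\{R,S\}$. The minimax error over a class $\mathcal M$ of pairs is

$$
\mathfrak R(\mathcal M)=\inf_\phi\sup_{(P,Q)\in\mathcal M}E\|\phi-r\|_p,
$$

where $\phi$ ranges over all estimators, randomized ones included.

### 2.2 DRE with $f$-Divergence Loss Functions

Let $f$ be convex with conjugate $f^*$. The $f$-divergence loss of a positive function $\phi$ is

$$
\mathcal L_f^{(R,S)}(\phi)=-\frac1S\sum_{i=1}^Sf'\big(\phi(X_Q^i)\big)+\frac1R\sum_{i=1}^Rf^*\big(f'(\phi(X_P^i))\big). \tag{2}
$$

Its expectation is minimized at $\phi=r$. We use the identity $f^*(f'(u))=uf'(u)-f(u)$.

## 3 Main Results

### 3.1 Theoretical Results

**Assumption 3.1 (Energy function).** We have $r=e^{-T}$ for some $T:\mathbb R^d\to\mathbb R$ with $[T(\cdot/L)]\le1$. Such a pair $(P,Q)$ is called *admissible*.

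**Assumption 3.2 (Convex function).** The function $f$ is twice differentiable on $(0,\infty)$, with $f''>0$.

For $\beta=1$, Assumption 3.1 says that $T$ is $L$-Lipschitz. This is Assumption U1 of Kitazawa (2025), since a Lipschitz function on $\Omega$ extends to $\mathbb R^d$ with the same constant.

A *cell* is a cube $\Delta=L^{-1}(j+[0,1)^d)$ with $j\in\mathbb Z^d$. It is *occupied* if $P(\Delta)>0$, and all sums over $\Delta$ run over occupied cells. Define

$$
\rho_\Delta=\frac{Q(\Delta)}{P(\Delta)},\qquad s_\Delta=\min\{R\,P(\Delta),\ S\,Q(\Delta)\},\qquad
\Psi(P,Q)=\bigg\{\sum_\Delta\frac{P(\Delta)\,\rho_\Delta^{\,p}}{(1+s_\Delta)^{p\theta}}\bigg\}^{1/p}.
$$

Let $\bar D_\alpha$ be the Rényi divergence of the sequence $(Q(\Delta))$ from $(P(\Delta))$. For an admissible pair, $T$ varies by at most one on a cell. Together with Jensen's inequality, this gives

$$
e^{-1}\le r/\rho_\Delta\le e\ \text{ on }\Delta,\qquad \bar D_\alpha\le D_\alpha\le\bar D_\alpha+1\quad(1\le\alpha\le\infty). \tag{3}
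$$

A lower bound for all estimators cannot hold at a single pair, because an estimator may always return the ratio of that pair. We therefore use the class $\mathcal N(P_0,Q_0)$ of admissible pairs with $P(\Delta)=P_0(\Delta)$ and $Q(\Delta)=Q_0(\Delta)$ for every cell. On this class $\Psi$ is constant, and each $D_\alpha$ varies by at most one.

**Theorem 3.3.** Let $d\ge1$, $\beta>0$, $L>0$, $1\le p<\infty$ and $R,S\ge1$.

**(Upper Bound)** Let $f$ satisfy Assumption 3.2. Let $\hat\phi$ be the estimator of Definition 4.2, which needs no knowledge of the pair beyond $\beta$ and $L$. For every admissible pair,

$$
\big(E\|\hat\phi-r\|_p^p\big)^{1/p}\lesssim\Psi(P,Q). \tag{4}
$$

**(Lower Bound)** There is a constant $c_0=c_0(\beta,d)\in(0,1]$ such that every pair $(P_0,Q_0)$ whose energy function obeys $[T_0(\cdot/L)]\le c_0$ satisfies

$$
\mathfrak R\big(\mathcal N(P_0,Q_0)\big)\gtrsim\Psi(P_0,Q_0). \tag{5}
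$$

This remains true if the class is restricted to pairs with Lebesgue densities.

The condition on $T_0$ costs only a constant factor in $L$. A pair that is admissible for $L_0$ satisfies it whenever $L\ge c_0^{-1/(\beta\wedge1)}L_0$.

The next result puts Theorem 3.3 in the form of (1).

**Corollary 3.4.** For every admissible pair with at most $V$ occupied cells,

$$
N^{-\theta}\,\|r\|_p\ \lesssim\ \Psi(P,Q)\ \lesssim\ (V/N)^{\theta}\,\|r\|_{p^*}. \tag{6}
$$

If $p>1$, or if $p=1$ and $R\ge\|r\|_\infty$, then also

$$
\Psi(P,Q)\ \gtrsim\ e^{(1-1/p)\mathrm{KL}}\,\min\Big\{1,\ \frac{e^{\mathrm{KL}}}R+\frac1S\Big\}^{\theta}. \tag{7}
$$

For every value of KL, some pair attains the right side of (7) up to a constant.

For a pair supported on $\Omega$, one may take $V=(2+L\operatorname{diam}\Omega)^d$.

We now turn to divergence balls. Let $\mathcal M(V,\alpha,D)$ be the class of admissible pairs with at most $V$ occupied cells and $D_\alpha\le D$. For $\alpha\ge p$ and $\alpha>1$, put

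$$
\theta_P=\min\Big\{\gamma,\ \frac{\alpha-p}{p\,\alpha}\Big\},\qquad\theta_Q=\min\Big\{\gamma,\ \frac{\alpha-p}{p\,(\alpha-1)}\Big\},
$$

with $\theta_P=\theta_Q=\theta$ when $\alpha=\infty$. We have $\theta_P\le\theta_Q\le\theta$, and all three are equal exactly when $\alpha\ge p^*$.

**Theorem 3.5.** Let $V\ge2$ be an integer, $D\ge2$ and $R,S\ge1$. Write $\mathfrak R=\mathfrak R(\mathcal M(V,\alpha,D))$.

(i) If $p\le\alpha\le\infty$ and $\alpha>1$, then

$$
\mathfrak R\asymp e^{(1-1/p)D}\,\min\bigg\{1,\ \Big(\frac{Ve^D}R\Big)^{\theta_P}+\Big(\frac VS\Big)^{\theta_Q}\bigg\}. \tag{8}
$$

(ii) If $\alpha=p=1$, then

$$
\mathfrak R\asymp\min\bigg\{1,\ \frac D{\log(e+R/V)}+\Big(\frac VS\Big)^{\gamma}\bigg\}. \tag{9}
$$

(iii) If $1\le\alpha<p$, then $\mathfrak R=\infty$.

(iv) Consider instead all admissible pairs on $[0,1]^d$ with $D_\alpha\le D$. There is $c=c(d,\beta,p,\alpha)>0$ such that (i) and (ii) hold for this class with $V=L^d$ whenever $D+\log(R+S)\le cL^{\beta\wedge1}$. If $\alpha\ge p^*$, the condition $D\le cL^{\beta\wedge1}$ suffices, with no restriction on $R$ and $S$.

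The estimator $\hat\phi$ attains all these upper bounds without knowing $V$, $\alpha$ or $D$.

Every admissible pair on $[0,1]^d$ has $D_\infty\le L^{\beta\wedge1}$. The last condition in (iv) therefore reaches the largest relevant $D$, up to the factor $c$.

### 3.2 Implications

**$L_p$ Errors vs. the Divergence.** Let $\alpha\ge p^*$ and let $\varepsilon$ be small. By (8), the sample sizes necessary and sufficient for error $\varepsilon e^{(1-1/p)D}$ are

$$
R\asymp Ve^D\varepsilon^{-1/\theta},\qquad S\asymp V\varepsilon^{-1/\theta}.
$$

In particular, a small $L_1$ error needs exponentially many samples from $P$, while the number needed from $Q$ does not depend on $D$. The lower bound in (1) shows no effect of the divergence at $p=1$.

In the setting of (1), take $\beta=1$, $\Omega=[0,1]^d$, $p\le d/2$ and $\alpha=2p$. For $2\le D\le cL$ and $R=S=N\ge L^de^D$, the minimax error is of order

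$$
\Big(\frac{L^d}N\Big)^{1/(d+2)}\exp\Big\{\Big(1-\frac1p+\frac1{d+2}\Big)D\Big\}. \tag{10}
$$

**$L_p$ Errors vs. the Moment Order.** The rate $N^{-\theta}$ holds on $\mathcal M(V,\alpha,D)$ if and only if $\alpha\ge p^*$. Hence $p^*$ in (6) cannot be lowered. A bound on KL alone gives a logarithmic rate for $p=1$ and no finite bound for $p>1$.

**$L_p$ Errors vs. the Dimension.** For $\alpha\ge p^*$, the exponent of $N$ is $\beta/(2\beta+d)$ up to $p=2+d/\beta$, and $1/p$ beyond that point. No logarithm appears at the transition.

## 4 Overview of Upper and Lower Bound Derivations

On each cell we estimate two things separately: the level $\rho_\Delta$, which may be very large, and the shape $r/\rho_\Delta$, which is bounded by (3). This section defines the estimator and states the main intermediate result. Full proofs are in Appendix A.

### 4.1 Local Reformulation of the $f$-Divergence Loss Functions

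We choose weights that minimize a noise term plus a worst-case bias, as in Sacks and Ylvisaker (1978) and Donoho (1994).

**Definition 4.1 (Weights).** Let $k\ge1$ and $z_0,\dots,z_k\in[0,1)^d$, with repetitions allowed. Let $\mathcal G$ be the set of $g\in\mathbb R^{k+1}$ such that, for each $i$, some polynomial

$$
\pi_i(x)=g_i+\sum_{1\le|a|\le\ell}c_{i,a}(x-z_i)^a,\qquad|c_{i,a}|\le1,
$$

satisfies $|g_j-\pi_i(z_j)|\le\|z_j-z_i\|^\beta$ for all $j$. On the hyperplane $\mathcal W=\{w\in\mathbb R^{k+1}:\sum_jw_j=1\}$, define

$$
J_i(w)=|w|_2+\sup_{g\in\mathcal G}|\langle w,g\rangle-g_i|,\qquad\omega_i=\min\{J_i(w):w\in\mathcal W,\ w_i=0\}.
$$

In the supremum we may take $g_i=0$. It then becomes a bounded linear program with $O(k^2)$ constraints, whose value is upper semicontinuous in the points. The function $|w|_2$ is coercive and strictly convex on $\mathcal W$. Hence the minimizer exists, is unique and is a Borel function of the points.

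We label each observation by the sample it came from, as in the usual reduction of DRE to classification (Qin, 1998).

**Definition 4.2 (Local $f$-divergence loss).** Let $x$ lie in a cell $\Delta$ that contains $A$ samples from $P$ and $B$ samples from $Q$. Put $k=\min\{A,B\}$. If $k<p$, set $\hat\phi(x)=0$.

Otherwise, toss fair coins $Y_1,\dots,Y_k\in\{0,1\}$, once for the whole cell. Let $Z_j$ be the $j$th $Q$-sample in $\Delta$ if $Y_j=1$, and the $j$th $P$-sample in $\Delta$ if $Y_j=0$. Rescale $\Delta$ to $[0,1)^d$, let $z_0,z_1,\dots,z_k$ be the images of $x,Z_1,\dots,Z_k$, and let $w$ attain $\omega_0$. Define

$$
\mathcal L_{f,x}(u)=-\frac BS\sum_{j:Y_j=1}w_j\,f'(u)+\frac AR\sum_{j:Y_j=0}w_j\,f^*(f'(u)).
$$

With $\hat\rho=(B/S)/(A/R)$, let $\hat\phi(x)$ minimize $\mathcal L_{f,x}$ over $[\hat\rho/e,\,e\hat\rho]$.

**Proposition 4.3.** Let $k\ge p$ and $\hat\eta=\sum_{j\ge1}w_jY_j$. Let $\bar\eta$ be the projection of $\hat\eta$ onto $[1/(1+e),\,e/(1+e)]$. Under Assumption 3.2,

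$$
\hat\phi(x)=\hat\rho\,\frac{\bar\eta}{1-\bar\eta}.
$$

In particular, $\hat\phi$ does not depend on $f$.

### 4.2 Derivation of the Upper Bound

The upper bound in (1) rests on a packing inequality: for points in a cube, the $d$th powers of the nearest-neighbor distances have a bounded sum (Biau and Devroye, 2015, Chapter 2). We prove a counterpart that accounts for noise and for arbitrary smoothness.

**Theorem 4.4.** For every $k\ge1$ and all $z_0,\dots,z_k\in[0,1)^d$,

$$
\sum_{i=0}^k\omega_i^{\,2+d/\beta}\le C(\beta,d).
$$

By exchangeability, this bounds the error of the shape at the critical exponent $p=2+d/\beta$, whatever the distribution inside the cell. All other exponents follow from this one. Distribution-free bounds for $p=2$ are classical in regression (Györfi et al., 2002). Our proof combines the leave-one-out use of leverage scores (Forster and Warmuth, 2002), norming sets (Jetter et al., 1999) and a Carleson-type count of dyadic cubes.

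The level $\hat\rho$ is controlled by binomial moments. The threshold $k\ge p$ keeps the $p$th moment of $\hat\rho/\rho_\Delta$ bounded in cells that are rarely sampled.

### 4.3 Derivation of the Lower Bound

We first flatten $T_0$ near the center of each cell and move the mass of the cell there. We then apply Assouad's method (Tsybakov, 2009, Chapter 2). In each cell we perturb the distribution with the smaller expected count. This is a cellwise version of the two-sided argument in Holzmann and Meister (2026, Remark 9). For $p>2+d/\beta$, the perturbation is confined to a region that receives at most one observation from that distribution on average.

Theorem 3.5 follows by maximizing $\Psi$ over the cell masses. Ratios with only two values are extremal up to constants.

## 5 Conclusions

The $L_p$ error of DRE with a Hölder energy function is governed by the single quantity $\Psi$. It determines the dependence on both sample sizes, on the divergence and on the available moments. Every $f$ satisfying Assumption 3.2 attains it through the same estimator.

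Some questions remain open. Our estimator needs $\beta$ and $L$. Our upper bounds do not cover neural networks trained with early stopping, although our lower bounds do. On a fixed cube with $\alpha<p^*$, the closed form of Theorem 3.5 is established only for $\alpha\ge p$ and for sample sizes up to $\exp(cL^{\beta\wedge1})$.

## Appendix A. Proofs

We rescale space by the factor $L$ throughout this appendix. Cells are then unit cubes, and admissibility reads $[T]\le1$.

### A.1 Facts about the Hölder Seminorm

The following facts come from the chain and product rules.

- **(H1)** Suppose $[g]\le1$, and $F$ has bounded derivatives of orders $1,\dots,\ell+1$ on an interval containing the range of $g$. Then $[F\circ g]\le C_F[g]$.
- **(H2)** If $\chi$ is smooth with compact support in $(0,1)^d$, then $[\chi g]\le C_\chi\big([g]+\sup_{[0,1)^d}|g|\big)$.
- **(H3)** For a locally finite family with disjoint supports, $[\sum_ig_i]\le C(\beta,d)\sup_i[g_i]$.
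- **(H4)** For $M\ge1$, we have $[g(M\,\cdot)]\le M^\beta[g]$ and $[g(\cdot/M)]\le M^{-(\beta\wedge1)}[g]$.

By Taylor's theorem, $[g]\le1$ also implies $(g(z_i))_{i=0}^k\in\mathcal G$.

### A.2 Proof of Proposition 4.3

The weights sum to one and $w_0=0$. Hence

$$
\mathcal L_{f,x}'(u)=\frac AR\,f''(u)\,\{u(1-\hat\eta)-\hat\rho\,\hat\eta\}.
$$

If $0<\hat\eta<1$, this changes sign from negative to positive at $\hat\rho\hat\eta/(1-\hat\eta)$. It is positive for all $u>0$ if $\hat\eta\le0$, and negative for all $u>0$ if $\hat\eta\ge1$. In each case the unique minimizer over $[\hat\rho/e,e\hat\rho]$ is as stated. ∎

### A.3 Proof of Theorem 4.4

Let $\mathcal P$ be the space of polynomials of degree at most $\ell$, and put $m=\dim\mathcal P$ and $q=2+d/\beta$. Let $\mathbf e_i$ denote the coordinate vectors. Define $\tau_i=\min_{\mathcal W}J_i$, without the constraint $w_i=0$. Then $0<\tau_i\le J_i(\mathbf e_i)=1$.

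**Step 1: it suffices to bound $\sum_i\tau_i^q$.** For $j\ne i$ we have $\omega_i\le J_i(\mathbf e_j)\le m+1$. Suppose that $\tau_i\le1/2$ is attained at $w$. Then $|w_i|\le1/2$. The vector $w'=(w-w_i\mathbf e_i)/(1-w_i)$ lies in $\mathcal W$, has $w_i'=0$ and satisfies

$$
\langle w',g\rangle-g_i=\frac{\langle w,g\rangle-g_i}{1-w_i}.
$$

Thus $\omega_i\le2\tau_i$ in this case. In all cases, $\omega_i\le2(m+1)\tau_i$.

The next two steps use one observation. Let $I$ be a cube of side $h$ containing $z_i$. Suppose $\lambda$ is supported on indices $j$ with $z_j\in I$, and $\sum_j\lambda_j\pi(z_j)=\pi(z_i)$ for all $\pi\in\mathcal P$. Then $\lambda\in\mathcal W$, and for $g\in\mathcal G$,

$$
|\langle\lambda,g\rangle-g_i|=\Big|\sum_j\lambda_j\big(g_j-\pi_i(z_j)\big)\Big|\le|\lambda|_1h^\beta. \tag{11}
$$

**Step 2: many points in a cube force one small value.** Let $F$ be a set of $t\ge1$ indices whose points lie in a cube of side $h$. We claim that

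$$
\min_{i\in F}\tau_i\le\sqrt m\,\big(t^{-1/2}+h^\beta\big). \tag{12}
$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^F$ onto $\{(\pi(z_j))_{j\in F}:\pi\in\mathcal P\}$. Its trace is at most $m$, so $\Pi_{ii}\le m/t$ for some $i\in F$. The $i$th row $\lambda$ reproduces polynomials at $z_i$. It satisfies $|\lambda|_2^2=\Pi_{ii}\le m/t$, and hence $|\lambda|_1\le\sqrt m$. Now (11) gives (12).

**Step 3: well-spread small values make all values small.** We claim that there is an integer $b=b(\beta,d)\ge1$ with the following property. Split a cube $I$ of side $h$ into $2^{bd}$ congruent subcubes. If each subcube contains a point $z_j$ with $\tau_j\le h^\beta$, then $\tau_i\le4h^\beta$ for every $z_i\in I$.

By equivalence of norms on $\mathcal P$, each $\pi\in\mathcal P$ is Lipschitz on $I$ with constant $C_1h^{-1}\sup_I|\pi|$, where $C_1=C_1(\beta,d)$. Choose $b$ with $C_12^{-b}\le1/2$. Let $F$ contain one index with $\tau_j\le h^\beta$ from each subcube. Then

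$$
\sup_I|\pi|\le2\max_{j\in F}|\pi(z_j)|\qquad(\pi\in\mathcal P).
$$

So the functional $(\pi(z_j))_{j\in F}\mapsto\pi(z_i)$ is well defined and has norm at most 2 for the maximum norm. By the Hahn–Banach theorem, it is represented by some $\lambda\in\mathbb R^F$ with $|\lambda|_1\le2$.

Let $w^{(j)}$ attain $\tau_j$, and put $w=\sum_{j\in F}\lambda_jw^{(j)}\in\mathcal W$. The triangle inequality and (11) give

$$
J_i(w)\le\sum_{j\in F}|\lambda_j|\tau_j+|\lambda|_1h^\beta\le4h^\beta .
$$

**Step 4: summation over dyadic cubes.** Put $\kappa=4\sqrt m$. The *level* of an index $i$ is the integer $n\ge1$ with

$$
\kappa2^{-n\beta}<\tau_i\le\kappa2^{-(n-1)\beta}.
$$

For a dyadic cube $I\subset[0,1)^d$ of side $h=2^{-n}$, let $F_I$ be the set of indices of level $n$ with $z_i\in I$. Call $I$ *active* if $F_I$ is nonempty. These sets partition the indices. By (12), $\#F_I\le h^{-2\beta}$. Since $q\beta=2\beta+d$,

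$$
\sum_{i\in F_I}\tau_i^q\le(\kappa2^\beta)^q\,h^d. \tag{13}
$$

It remains to bound the total volume of the active cubes. An active cube $I$ contains a point with $\tau_i>4h^\beta$. By Step 3, it has a dyadic subcube $I'$ of side $2^{-b}h$ containing no point with $\tau_j\le h^\beta$. Fix one such $I'$ for each active $I$.

Choose an integer $b'\ge b$ with $\kappa2^{-(b'-1)\beta}\le1$. Any active cube of side at most $2^{-b'}h$ contains a point with $\tau_j\le h^\beta$, so it is not contained in $I'$. Since it is dyadic and no larger than $I'$, it is disjoint from $I'$.

Thus the subcubes attached to two distinct active cubes are disjoint if their levels are equal or differ by at least $b'$. Each point of $[0,1)^d$ therefore lies in at most $b'$ of these subcubes, and

$$
\sum_{I\text{ active}}\operatorname{vol}(I)=2^{bd}\sum_{I\text{ active}}\operatorname{vol}(I')\le b'2^{bd}.
$$

Summing (13) completes the proof. ∎

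### A.4 Proof of the Upper Bound in Theorem 3.3

**Lemma A.1.** Let $A$ and $B$ be independent binomial variables with means $\bar A,\bar B>0$. Put $k=\min\{A,B\}$, $s=\min\{\bar A,\bar B\}$ and $U=(B/\bar B)/(A/\bar A)$. For $p\ge1$,

$$
E\frac1{1+k}\le\frac4{1+s},\qquad E\big[|U-1|^p;\ k\ge p\big]\le C_p(1+s)^{-p/2}.
$$

*Proof.* For an integer $j\ge1$, shifting the index in the binomial sum gives

$$
E\frac1{(A+1)\cdots(A+j)}\le\bar A^{-j},\qquad E\big[B(B-1)\cdots(B-j+1)\big]\le\bar B^{\,j}.
$$

In particular, $E(1+A)^{-1}\le\min\{1,1/\bar A\}\le2/(1+\bar A)$. The same holds for $B$, and the first claim follows.

With Jensen's inequality, the first formula also gives $E[(\bar A/A)^t;A\ge1]\le C_t$ for all $t>0$. Rosenthal's inequality gives $E|A-\bar A|^{2p}\lesssim\bar A^p+\bar A$, and likewise for $B$.

Suppose $s\ge1$. Write $|U-1|=(\bar A/A)\,|B/\bar B-A/\bar A|$. The Cauchy–Schwarz inequality and the two preceding bounds give $E[|U-1|^p;k\ge p]\lesssim s^{-p/2}$.

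Suppose $s<1$. By independence, it suffices to show that $E[(B/\bar B)^p;B\ge p]\lesssim1$. For $\bar B\ge1$, this follows from Rosenthal's inequality. For $\bar B<1$, put $j=\lceil p\rceil$. On $\{B\ge j\}$ we have $B^p\le j^jB(B-1)\cdots(B-j+1)$. Hence $E[B^p;B\ge p]\le j^j\bar B^{\,j}\le j^j\bar B^{\,p}$. ∎

Fix an occupied cell $\Delta$, and write $\rho=\rho_\Delta$ and $s=s_\Delta$. Let $P_\Delta$ and $Q_\Delta$ be the conditional distributions on $\Delta$, and put $\xi=r/\rho=dQ_\Delta/dP_\Delta$.

**The shape.** Condition on counts $(A,B)$ with $k\ge p$. The pairs $(Z_j,Y_j)$ are then i.i.d., with $Z_j\sim\mu=(P_\Delta+Q_\Delta)/2$ and

$$
E[Y_j\mid Z_j]=\eta(Z_j),\qquad\eta=\frac\xi{1+\xi}=\frac1{1+e^{T+\log\rho}}.
$$

All derivatives of the logistic function are bounded. By (H1), $[\eta]\lesssim1$, uniformly in $\rho$.

Draw $x\sim\mu$ independently, and write

$$
\hat\eta(x)-\eta(x)=\sum_{j\ge1}w_j\big(Y_j-\eta(Z_j)\big)+\Big(\sum_{j\ge1}w_j\eta(Z_j)-\eta(x)\Big).
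$$

Condition also on $x,Z_1,\dots,Z_k$, and put $q=1/\gamma=2+d/\beta$. By Hoeffding's inequality, the first term has $q$th absolute moment $\lesssim|w|_2^q\le\omega_0^q$. The values of $\eta$ lie in a constant multiple of $\mathcal G$, so the second term is $\lesssim\omega_0$ in absolute value.

The points $z_0,\dots,z_k$ are exchangeable. Theorem 4.4 therefore gives

$$
E\Big[\int|\hat\eta-\eta|^q\,d\mu\ \Big|\ A,B\Big]\lesssim E[\omega_0^q\mid A,B]=\frac1{k+1}E\Big[\sum_i\omega_i^q\ \Big|\ A,B\Big]\lesssim\frac1k .
$$

By (3), $\eta$ lies on $\Delta$ in the interval of Proposition 4.3. The map $t\mapsto t/(1-t)$ is Lipschitz on that interval. Hence $\hat\xi=\hat\phi/\hat\rho$ satisfies $|\hat\xi-\xi|\lesssim|\hat\eta-\eta|$.

Now use $P_\Delta\le2\mu$. Apply Jensen's inequality if $p\le q$, and the bound $|\hat\xi-\xi|\le e$ if $p>q$. In both cases,

$$
E\Big[\int|\hat\xi-\xi|^p\,dP_\Delta\ \Big|\ A,B\Big]\lesssim(1+k)^{-p\theta}. \tag{14}
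$$

**The level.** On $\{k<p\}$, the error is $r\le e\rho$. On $\{k\ge p\}$, with $U=\hat\rho/\rho$,

$$
|\hat\phi-r|\le\rho\,\big(e|U-1|+|\hat\xi-\xi|\big).
$$

Lemma A.1 gives $\Pr(k<p)\lesssim(1+s)^{-1}$ by Markov's inequality. Since $p\theta\le1$, it also gives $E(1+k)^{-p\theta}\lesssim(1+s)^{-p\theta}$ by Jensen's inequality. Therefore

$$
E\int|\hat\phi-r|^p\,dP_\Delta\lesssim\rho^p\big\{(1+s)^{-1}+(1+s)^{-p/2}+(1+s)^{-p\theta}\big\}\lesssim\rho^p(1+s)^{-p\theta},
$$

where we used $\theta<1/2$. Multiplying by $P(\Delta)$ and summing over cells proves (4). ∎

### A.5 Proof of the Lower Bound in Theorem 3.3

Here $\rho_\Delta$ and $s_\Delta$ refer to $(P_0,Q_0)$.

**Step 1: flattening.** Fix a smooth function $\chi$ with compact support in $(0,1)^d$ that equals one on $[1/4,3/4]^d$. Let $\chi_\Delta$ be its translate to $\Delta$, and put

$$
T_1=T_0-\sum_\Delta\chi_\Delta\,(T_0+\log\rho_\Delta).
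$$

Since $\rho_\Delta$ is an average of $e^{-T_0}$ over $\Delta$, we have $|T_0+\log\rho_\Delta|\le c_0$ there. By (H2) and (H3), $[T_1]\le1/2$ when $c_0$ is small enough. Moreover, $e^{-T_1}=\rho_\Delta$ wherever $\chi_\Delta=1$.

**Step 2: the alternatives.** For each occupied cell, set

$$
(\epsilon_\Delta,M_\Delta)=\begin{cases}\big(1,\ \lceil(1+s_\Delta)^{1/(2\beta+d)}\rceil\big),&p\gamma\le1,\\[2pt] \big((1+s_\Delta)^{-1},\ 1\big),&p\gamma>1.\end{cases}
$$

Let $\delta_\Delta=c_1M_\Delta^{-\beta}$, where $c_1=c_1(\beta,d)\le1/2$ is chosen below. In both cases,

$$
s_\Delta\epsilon_\Delta M_\Delta^{-d}\delta_\Delta^2\le\tfrac14,\qquad\epsilon_\Delta\delta_\Delta^p\gtrsim(1+s_\Delta)^{-p\theta}. \tag{15}
$$

Let $\nu_\Delta$ spread mass $\epsilon_\Delta$ uniformly over the translate of $[1/4,1/2)^d$ in $\Delta$, and mass $1-\epsilon_\Delta$ uniformly over the translate of $[1/2,3/4)^d$.

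Fix a finite family $\mathcal C$ of occupied cells. In each $\Delta\in\mathcal C$, split the first of these two cubes into $M_\Delta^d$ congruent cubes $I$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$, $|\psi|\le1$ and $\int\psi=0$. Let $\psi_I$ be its copy on $I$, obtained by rescaling the argument. For $\sigma=(\sigma_I)$ with entries in $\{0,1\}$, put

$$
v_\sigma=1+\sum_{\Delta\in\mathcal C}\sum_{I\subset\Delta}\sigma_I\delta_\Delta\psi_I .
$$

Define $(P_\sigma,Q_\sigma)$ on each occupied cell by

$$
(P_\sigma,Q_\sigma)\big|_\Delta=\begin{cases}\big(P_0(\Delta)\,\nu_\Delta,\ Q_0(\Delta)\,v_\sigma\nu_\Delta\big),&S\,Q_0(\Delta)\le R\,P_0(\Delta),\\[2pt]\big(P_0(\Delta)\,v_\sigma\nu_\Delta,\ Q_0(\Delta)\,\nu_\Delta\big),&\text{otherwise}.\end{cases}
$$

These measures have Lebesgue densities and the prescribed cell masses. Their energy function is $T_1\mp\log v_\sigma$, with the sign determined by the cell. By (H4), (H1) and (H3), its seminorm is at most $1/2+Cc_1$. This is at most one for small $c_1$, and then all these pairs belong to $\mathcal N(P_0,Q_0)$.

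**Step 3: testing.** Changing $\sigma_I$ from 0 to 1, for $I\subset\Delta$, alters only one of the two distributions. That distribution has expected count $s_\Delta$ in $\Delta$. We bound KL by $\chi^2$ for one observation and add over observations. The KL divergence between the two laws of the data is then at most $s_\Delta\epsilon_\Delta M_\Delta^{-d}\delta_\Delta^2\le1/4$.

By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\sigma$, any guess of $\sigma_I$ is therefore wrong with probability at least $1/4$.

**Step 4: the loss.** Let $\bar P=\sum_\Delta P_0(\Delta)\nu_\Delta$, so that $P_\sigma\ge\bar P/2$. On $I\subset\Delta$, the two possible ratios are $\rho_\Delta$ and $\rho_\Delta(1+\delta_\Delta\psi_I)^{\pm1}$. They differ by at least $\rho_\Delta\delta_\Delta|\psi_I|/2$. The $p$th power of their distance in $L_p(I,\bar P)$ is thus at least a constant times

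$$
a_I=P_0(\Delta)\,\rho_\Delta^p\,\epsilon_\Delta M_\Delta^{-d}\delta_\Delta^p .
$$

Given an estimator $\phi$, let $\hat\sigma_I$ select the candidate closer to $\phi$ in that norm. By the triangle inequality,

$$
\|\phi-r_\sigma\|_{L_p(P_\sigma)}^p\gtrsim\mathcal E:=\sum_Ia_I\mathbf 1\{\hat\sigma_I\ne\sigma_I\}.
$$

Put $a_*=\sum_Ia_I$. Then $\mathcal E\le a_*$, and $E\mathcal E\ge a_*/4$ by Step 3. Hence $E\mathcal E^{1/p}\ge a_*^{1/p-1}E\mathcal E\ge a_*^{1/p}/4$. By (15),

$$
a_*\gtrsim\sum_{\Delta\in\mathcal C}P_0(\Delta)\rho_\Delta^p(1+s_\Delta)^{-p\theta}.
$$

Taking the supremum over $\mathcal C$ proves (5). ∎

### A.6 Proof of Theorem 3.5

**Upper bounds.** By (4), it suffices to bound

$$
\Psi^p=\sum_\Delta Q(\Delta)\rho_\Delta^{p-1}(1+s_\Delta)^{-p\theta}.
$$

*Case (i).* Let $0\le a\le1$ and $0\le y\le(\alpha-1)(1-a)$, with any $y\ge0$ allowed when $\alpha=\infty$. Then

$$
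\sum_\Delta Q(\Delta)^{1-a}\rho_\Delta^y\le V^ae^{yD}. \tag{16}
$$

For $a<1$, Hölder's inequality bounds the left side by $V^a\big(\sum Q(\Delta)\rho_\Delta^{y/(1-a)}\big)^{1-a}$. Jensen's inequality and $\bar D_\alpha\le D$ then give (16). For $a=1$, the bound is immediate.

The choice $(a,y)=(0,p-1)$ gives $\Psi^p\le e^{(p-1)D}$. Next, since $\theta_P,\theta_Q\le\theta$,

$$
(1+s_\Delta)^{-p\theta}\le\Big(\frac{\rho_\Delta}{R\,Q(\Delta)}\Big)^{p\theta_P}+\Big(\frac1{S\,Q(\Delta)}\Big)^{p\theta_Q}.
$$

Apply (16) with $(a,y)=(p\theta_P,\ p-1+p\theta_P)$ and with $(a,y)=(p\theta_Q,\ p-1)$. For finite $\alpha$, the conditions on $y$ are $p\theta_P\le(\alpha-p)/\alpha$ and $p\theta_Q\le(\alpha-p)/(\alpha-1)$. Both hold by definition. Thus

$$
\Psi^p\le e^{(p-1)D}\min\big\{1,\ (Ve^D/R)^{p\theta_P}+(V/S)^{p\theta_Q}\big\}. \tag{17}
$$

*Case (ii).* Put $\Lambda=\log(e+R/V)$. We always have $\Psi\le1$. This suffices when $R<V$, because then $\Lambda<2\le D$.

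Let $R\ge V$, so that $V/R\le4e^{-\Lambda}$. Since $\rho\log(1/\rho)\le1$, we have $\sum Q(\Delta)\log_+\rho_\Delta\le D+1$. The cells with $\rho_\Delta>e^{\Lambda/2}$ therefore contribute at most $2(D+1)/\Lambda$ to $\Psi$. Since $\sum Q(\Delta)^{1-\gamma}\le V^\gamma$, the other cells contribute at most

$$
(Ve^{\Lambda/2}/R)^\gamma+(V/S)^\gamma\lesssim\Lambda^{-1}+(V/S)^\gamma .
$$

**Pairs with two levels.** Let $\rho\ge1$ and $0<t\le1/2$, and put $n=\lceil(V-1)^{1/d}\rceil$. Choose $V-1$ cells in $[0,n)^d$. Spread $Q_0$-mass $t$ and $P_0$-mass $t/\rho$ uniformly over them. Spread the remaining masses uniformly over the cell $[n+H,n+H+1)\times[0,1)^{d-1}$, where $H\ge1$ is an integer. The ratio on that cell is $\rho_0=(1-t)/(1-t/\rho)\in[1/2,1]$.

Fix a smooth function $\zeta$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. An energy function for this pair is

$$
T_0(x)=-\log\rho+\log(\rho/\rho_0)\,\zeta\big((x_1-n)/H\big).
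$$

By (H4), $[T_0]\le c_0$ for some $H\lesssim(1+\log\rho)^{1/(\beta\wedge1)}$.

If $\bar D_\alpha\le D-1$, then $\mathcal N(P_0,Q_0)\subset\mathcal M(V,\alpha,D)$ by (3). In that case (5) gives

$$
\mathfrak R\gtrsim t^{1/p}\rho^{1-1/p}\Big(1+\frac tV\min\{R/\rho,\,S\}\Big)^{-\theta}. \tag{18}
$$

**Lower bounds for $\alpha>1$.** Put $t_0=(1-e^{1-\alpha})/2$. For $u\ge1$, take $\rho=ue^{D-1}$ and $t=t_0u^{1-\alpha}$. Since $D\ge2$,

$$
\sum_\Delta Q_0(\Delta)\rho_\Delta^{\alpha-1}\le1+t_0e^{(\alpha-1)(D-1)}\le e^{(\alpha-1)(D-1)},
$$

so $\bar D_\alpha\le D-1$. For $\alpha=\infty$, we use only $u=1$ and $t=1/2$, and the same conclusion holds.

With $n_P=R/(Ve^D)$ and $n_Q=S/V$, (18) becomes

$$
\mathfrak R\gtrsim e^{(1-1/p)D}\,\Phi(u),\qquad\Phi(u)=u^{1-\alpha/p}\big(1+\min\{n_Pu^{-\alpha},\,n_Qu^{1-\alpha}\}\big)^{-\theta}.
$$

Consider case (i). The choice $u=1$ proves the lower bound in (8) if $\min\{n_P,n_Q\}\le1$ or if $\alpha\ge p^*$. Otherwise $\alpha<\infty$ and $n_P,n_Q>1$, and we have

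$$
\Phi(1)\gtrsim n_P^{-\gamma}+n_Q^{-\gamma},\qquad\Phi\big(n_P^{1/\alpha}\big)\gtrsim n_P^{-\frac{\alpha-p}{p\alpha}},\qquad\Phi\big(n_Q^{1/(\alpha-1)}\big)\gtrsim n_Q^{-\frac{\alpha-p}{p(\alpha-1)}} .
$$

The largest of these is $\gtrsim n_P^{-\theta_P}+n_Q^{-\theta_Q}$. This completes (i).

If $1<\alpha<p$, then $\Phi(u)\to\infty$ as $u\to\infty$, so $\mathfrak R=\infty$. The class with $\alpha=1$ contains those with $\alpha>1$. This proves (iii).

**Lower bound for $\alpha=p=1$.** Take $\rho=e^\Lambda$ and $t=\min\{1/2,(D-1)/\Lambda\}$. Then $\bar D_1\le t\log\rho\le D-1$ and $R/(\rho V)\le1$. By (18), $\mathfrak R\gtrsim\min\{1,D/\Lambda\}$. The choice $\rho=1$, $t=1/2$ gives $\mathfrak R\gtrsim(1+S/V)^{-\gamma}$. Together these prove (ii).

**The cube.** After rescaling, the cube is $[0,L]^d$. For small $c$, either condition in (iv) forces $L\ge2$. At most $(L+1)^d\lesssim L^d$ cells are occupied, which gives the upper bounds.

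For the lower bounds, use the pairs above with $V-1=\lfloor L/2\rfloor^d$. Our choices in (i) and (ii) satisfy $\log\rho\lesssim D+\log(R+S)$. When $\alpha\ge p^*$, they satisfy $\log\rho\le D$. For small $c$, it follows that $H+1\le L/2$. All occupied cells then lie in $[0,L]^d$, so (18) applies to the class on the cube. ∎

### A.7 Proof of Corollary 3.4

The left inequality in (6) follows from $s_\Delta\le N$ and (3).

For the right inequality, note that $s_\Delta\ge NP(\Delta)\min\{1,\rho_\Delta\}$ and $1-p\theta=p/p^*$. Hölder's inequality and (3) give

$$
\Psi^p\le N^{-p\theta}\sum_\Delta P(\Delta)^{1-p\theta}\max\{1,\rho_\Delta\}^p\le(V/N)^{p\theta}\,\|1+er\|_{p^*}^p .
$$

Since $\|r\|_{p^*}\ge1$, this proves (6).

For (7), we have $s_\Delta\le\min\{R/\rho_\Delta,S\}$. Hence

$$
\Psi^p\ge\sum_\Delta Q(\Delta)\,G(\log\rho_\Delta),\qquad G(y)=e^{(p-1)y}\big(1+\min\{Re^{-y},S\}\big)^{-p\theta}.
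$$

Let $p>1$. The slope of $\log G$ lies in $[p-1,p]$. So $\tilde G(y)=\int_{-\infty}^yG$ is increasing and convex, and $G/p\le\tilde G\le G/(p-1)$. Jensen's inequality and $\bar D_1\ge\mathrm{KL}-1$ yield

$$
\Psi^p\ge(p-1)\,\tilde G(\mathrm{KL}-1)\ge\frac{p-1}p\,G(\mathrm{KL}-1),
$$

which gives (7).

Let $p=1$ and $R\ge\|r\|_\infty$. Then $\rho_\Delta\le R$, so

$$
G(\log\rho_\Delta)\ge2^{-\theta}\max\{\rho_\Delta/R,\,1/S\}^\theta .
$$

The right side is increasing and convex in $\log\rho_\Delta$. Jensen's inequality again gives (7).

For sharpness, take two sufficiently distant cells with uniform $P$-masses $(\epsilon,1-\epsilon)$ and $Q$-masses $(1-\epsilon,\epsilon)$, where $0<\epsilon\le1/2$. This pair is admissible by the smooth step construction in A.6. Its KL divergence takes every value in $[0,\infty)$ as $\epsilon$ varies, and

$$
D_\infty-\mathrm{KL}=2\epsilon\log\frac{1-\epsilon}\epsilon\le1 .
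$$

Now (17), with $V=2$, $\alpha=\infty$ and $D=\mathrm{KL}+2$, gives the reverse of (7). ∎

## Appendix B. Further Discussions

### B.1 Comparison with the Bounds in (1)

**The upper bound.** The formal theorems of Kitazawa (2025) concern minimizers of a loss that involves the unknown densities, and functions within $O_p(N^{-1/2})$ of these minimizers. The minimizers equal $r$ at the sample points, and $N^{-1/d}$ is the rate of noise-free interpolation.

By (10), no estimator computed from the two samples achieves $N^{-1/d}$ uniformly, even with $L$, $\Omega$ and a bound on $\|r\|_{2p}$ fixed. The $L_1$ lower bound of Lin et al. (2023) already points to this obstruction. The slower dependence on $N$ in (6) is therefore unavoidable.

**The lower bound.** The formal lower bound of that paper assumes that $P$ has a Lebesgue density and that $T:\Omega\to\mathbb R$ is bi-Lipschitz. The second assumption makes $\Omega$ a Lipschitz image of a subset of $\mathbb R$. For $d\ge2$ such a set is Lebesgue-null, so the two assumptions are incompatible.

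The exponential growth in KL predicted there is nevertheless correct. Inequalities (5) and (7) establish it without the bi-Lipschitz condition and without a subtracted term. The use of Jensen's inequality to bring in KL follows that paper.

### B.2 The Unweighted Loss

For low smoothness and $p\le2$, the original loss (2) suffices.

**Proposition B.1.** Let $\beta\le1$ and $p\le2$, and let $f$ satisfy Assumption 3.2. Split each cell with $k\ge p$ into $M^d$ congruent subcubes, where $M=\lceil k^{1/(2\beta+d)}\rceil$. Restrict the sums in (2) to these cells. Minimize over functions that are constant on each subcube and take values in $[\hat\rho/e,e\hat\rho]$, and set the estimator to zero on all other cells. Then (4) holds for this estimator.

*Proof.* Fix a cell and condition on $(A,B)$ with $k\ge p$. Let $I$ be a subcube with $P_\Delta(I)>0$ and counts $A_I,B_I$. The derivative of the loss with respect to the value $u$ on $I$ is $f''(u)(uA_I/R-B_I/S)$. When $A_I,B_I\ge2$, the minimizer is therefore $\hat\rho\hat\xi$, where $\hat\xi$ is the projection of $(B_I/B)/(A_I/A)$ onto $[1/e,e]$. In all other cases it is $\hat\rho\hat\xi$ for some $\hat\xi\in[1/e,e]$.

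The counts $A_I,B_I$ are independent binomial variables with means at least $kP_\Delta(I)/e$. Put $\xi_I=Q_\Delta(I)/P_\Delta(I)\in[1/e,e]$. Both parts of Lemma A.1, with exponent 2, give

$$
E\big[|\hat\xi-\xi_I|^2\mid A,B\big]\lesssim\frac1{kP_\Delta(I)} .
$$

Also $|\xi-\xi_I|\lesssim M^{-\beta}$ on $I$. Summing over subcubes,

$$
E\Big[\int|\hat\xi-\xi|^2\,dP_\Delta\ \Big|\ A,B\Big]\lesssim\frac{M^d}k+M^{-2\beta}\lesssim k^{-2\gamma}.
$$

Since $p\le2$, we have $\theta=\gamma$, and Jensen's inequality gives (14). The rest of A.4 applies unchanged. ∎

### B.3 Gaussian Data

The experiments of Kitazawa (2025) take $P$ standard normal and $Q$ a finite mixture of translates of $P$. The support is unbounded, so (1) does not apply. Unless $Q=P$, the ratio is not sub-exponential under $P$ either.

Theorem 3.3 covers this case. All derivatives of $T$ of positive order are bounded, so the pair is admissible for each $\beta\ge1$ and a suitable $L$. The masses $P(\Delta)$ decay at a Gaussian rate, while $\rho_\Delta$ grows at most exponentially. The series $\sum_\Delta P(\Delta)^{1-p\gamma}\max\{1,\rho_\Delta\}^p$ from A.7 therefore converges when $p<2+d/\beta$. For these $p$, the $L_p$ error of $\hat\phi$ is $O(N^{-\beta/(2\beta+d)})$.
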